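# Maximum Likelihood for New-Better-Than-Used Distributions Converges at the Fourth-Root Rate from Noisy Quantile Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime distribution is *new better than used* (NBU) if a used unit is never more likely than a new one to survive a given period. Chan, Chen, Fernandes, and Maaz (2026) showed how to impose this property on a maximum likelihood fit to binary observations collected at prespecified knots. We ask what the constraint does to accuracy, and find that it can make the fit polynomially worse even when it is true. Let $N$ observations be divided equally over an equidistant grid. For every number of knots, the worst-case sup-norm error over NBU distributions with bounded density is at least of order $N^{-1/4}$, and this order is attained. The estimator that ignores the property achieves $(\ln N/N)^{1/3}$. The loss is a bias in the bulk of the distribution, caused by noise in the tail, and it overstates survival. Up to logarithms, it also occurs for one fixed distribution. We prove an upper bound for arbitrary designs that matches up to logarithms, and give a linear program that enforces NBU at the cube-root rate.

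**Key words:** maximum likelihood estimation, current status data, new better than used, superadditivity, convergence rates

## 1. Introduction

A correct shape constraint is expected to improve an estimate, or at least to leave its convergence rate unchanged. We show that this expectation fails for a standard aging property in reliability. The following setting illustrates why.

**Example 1 (Reliability).** Each machine in a fleet is inspected once and recorded as failed or working. The firm assumes that a machine of any age $x$ is no more likely to last one more year than a new machine is to last its first. Suppose that the two chances are equal over a range of high ages. Few machines reach those ages, so the observed survival ratios are noisy, and many exceed the first-year survival rate. A constrained fit can adjust each of these ratios. Alternatively, it can accommodate all of them at once by overstating first-year survival.

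Chan et al. (2026) introduced the NBU maximum likelihood estimator for such *noisy quantile data*, alongside estimators for increasing failure rate (IFR) and related classes. With $k$ knots and $n$ observations per knot, their general bound on the error at a knot has order $\sqrt{k/n}$, whereas the raw proportion has error of order $1/\sqrt n$. They attribute the additional term to the coupling of knots by the constraints. The resulting sup-norm rate is $N^{-1/4}$, where $N=nk$.

This rate looks like an artifact of the analysis, since monotonicity alone gives a cube-root rate. We ask whether *a true failure-rate constraint can really cause this much error*. For NBU, it can. Our main contributions are:

1. *Lower Bounds.* On every sufficiently fine equidistant grid, there is an NBU distribution for which the fit overstates survival by order $N^{-1/4}$ at a knot in the bulk. One fixed distribution exhibits the same exponent (Section 3.1).

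2. *Upper Bounds.* For every design, the error at a knot with $n$ observations is at most of order $n^{-1/3}\ln N$. We deduce the worst-case sup-norm error for every number of equidistant knots up to a logarithmic factor, and the exact order for the best number (Sections 3.2 and 3.3).

3. *Diagnosis and Remedy.* A deterministic inequality shows that the excess error has only one sign and requires knots in the tail. A linear program fitted to the same data returns an NBU distribution with cube-root accuracy (Section 4).

### 1.1. Related Literature

**Estimating NBU Distributions.** For uncensored samples with empirical survival function $S_n$, Boyles and Samaniego (1984) studied the NBU estimator $\sup_y S_n(x+y)/S_n(y)$. They proved consistency and an optimal rate under compact support, and Wang (1987) treated censored samples. That estimator also lets comparisons between old ages raise the estimate at young ages, although it does not maximize a likelihood. Boyles, Marshall, and Proschan (1985) showed that maximum likelihood from uncensored samples is inconsistent under increasing failure rate average. For the NBU fit to noisy quantile data, the only earlier guarantee we know is the general bound of Chan et al. (2026).

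**Error of Shape-Constrained Estimators.** The isotonic estimator for current status data and its cube-root behavior are classical (Ayer et al. 1955, Groeneboom and Wellner 1992). See Mösching and Dümbgen (2020) for uniform isotonic rates. Concavity improves the rate for smooth distributions (Dümbgen et al. 2004), and Chu et al. (2026) study log-concave cdfs. Proposition 1 is in the spirit of the inequalities of Marshall (1970) and Dümbgen et al. (2007).

Polynomial suboptimality of minimum contrast estimators is known for very large classes (Birgé and Massart 1993). In sup-norm, Lipschitz least squares is optimal in dimension one (Schmidt-Hieber and Zamolodtchikov 2024) and suboptimal from dimension three (Peng 2026). Our upper bound follows the strategy of the last two papers and of Dümbgen et al. (2004), which is to improve any fit with a large error by a feasible perturbation. Here the perturbation cannot be local.

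**This paper.** The class studied here is one-dimensional and is contained in the class of monotone functions. Nevertheless, maximizing the likelihood over the smaller class gives a polynomially slower rate, even at a single point.

## 2. Problem Definition

At knots $0<x_1<\dots<x_k$ we observe independent counts $y_i\sim\mathrm{Binomial}(n_i,F_0(x_i))$, with $n_i\ge1$ and $N=\sum_i n_i$. For a cdf $F$, write $S=1-F$ and $H=-\ln S$. The NBU property says that $H$ belongs to
$$\mathcal H=\{H:[0,\infty)\to[0,\infty]\ :\ H(0)=0,\ \ H(a+b)\ge H(a)+H(b)\text{ for all }a,b\ge0\}.$$
Every member of $\mathcal H$ is non-decreasing. We assume throughout that $H_0\in\mathcal H$. With the convention $0\cdot\infty=0$, the log-likelihood is
$$\mathcal L(H)=\sum_{i=1}^k\ell_i(H(x_i)),\qquad \ell_i(v)=y_i\ln(1-e^{-v})-(n_i-y_i)v .$$

The *NBU estimator* is $\hat F=1-e^{-\hat H}$, where $\hat H$ maximizes $\mathcal L$ over $\mathcal H$. A maximizer exists by compactness in the product topology. When the knots lie on a lattice, the continuous fit of Chan et al. (2026, Section 5.4) is one such maximizer. Our results hold for every maximizer, so they do not depend on the interpolation rule. The *isotonic estimator* $\check F=1-e^{-\check H}$ maximizes $\mathcal L$ over all non-decreasing functions.

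The *standard grid* has $x_i=i/(k+1)$ and $n_i=n$, as recommended by Chan et al. (2026). Let $\mathcal F_M$ be the set of NBU distributions on $[0,1]$ with density at most $M$. We write $\|\cdot\|$ for the sup-norm on $[0,1]$.

We use one result of Chan et al. (2026, Proposition 1). If every $n_i\ge n$, then with probability at least $1-\delta$,
$$\max_i|\hat F(x_i)-F_0(x_i)|\le\sqrt{\frac{k\ln3+\ln(2/\delta)}{n}}+\sqrt{\frac{\ln(4k/\delta)}{2n}}. \tag{1}$$
They state this for IFR. Their proof uses the constraint only through $\mathcal L(\hat H)\ge\mathcal L(H_0)$, so it applies here.

## 3. Theoretical Guarantees

We first show that the error at a knot can be large, then bound it for arbitrary designs, and finally combine the two. Proofs are in the Electronic Companion.

### 3.1. Knotwise Bias

**Theorem 1 (Fourth-Root Bias).** *For every $\delta\in(0,1)$ there are constants $c,K,N_0>0$ with the following property. On every standard grid with $N\ge N_0$ and $k\ge KN^{1/4}$, there are $F_0\in\mathcal F_{40}$ and a knot $x^*$ with $F_0(x^*)=1-1/e$ such that*
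$$\mathbb P\left(\hat F(x^*)\le F_0(x^*)-cN^{-1/4}\right)\ge1-\delta .$$

A heuristic calculation explains the exponent. Suppose that survival in a stretch of the tail is about $1/(N\sigma^3)$. The isotonic fit of $H_0$ then fluctuates by $\sigma$ on each of about $1/\sigma$ cells of width $\sigma$. Following these fluctuations gains order $1/\sigma$ in log-likelihood. If the NBU inequalities at lag $x^*$ are tight on that stretch, collecting the full gain requires lowering $\hat H(x^*)$ by order $\sigma$. Doing so disturbs a window of width $\sigma$ and costs order $N\sigma^3$. Gain and cost balance at $\sigma=N^{-1/4}$.

The distribution in Theorem 1 depends on the design through the level of its tail. On $[0,\infty)$, a single distribution can contain a suitable stretch at every level.

**Theorem 2 (A Fixed Distribution).** *Let $F_0$ have failure rate $0$ on $[0,0.9)$, $10$ on $[0.9,1)$, and $0$ on $[1,1.3)$. Thereafter, let its failure rate alternate between $4$ for a time $0.1$ and $1$ for a time $1.1$. Then $F_0$ is NBU. Consider designs with knots $x_i=i/q$ and equal sample sizes, where $q\ge N^{1/4}\ln N$ is an integer and $\ln N\le x_k\le2\ln N$. As $N\to\infty$,*
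$$\mathbb P\left(\hat F(1)\le F_0(1)-\frac{N^{-1/4}}{\ln N}\right)\to1 .$$

### 3.2. Error Under Arbitrary Designs

Bound (1) becomes vacuous when the knots are numerous. The next result does not, and it assumes nothing about the knots, the allocation, or the smoothness of $F_0$.

**Theorem 3 (Design-Free Error Bound).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $i\le j$,*
$$\max\left\{\hat F(x_i)-F_0(x_j),\ F_0(x_i)-\hat F(x_j)\right\}\le\frac{12\ln(5N^3/\delta)}{(n_i+\dots+n_j)^{1/3}} .$$

Taking $i=j$ bounds the error at a knot by order $n_i^{-1/3}\ln N$. In Theorem 1 with $k\asymp N^{1/4}$, we have $N^{-1/4}\asymp\sqrt{k/n}\asymp n^{-1/3}$. In that regime, (1) is therefore sharp up to a constant, and Theorem 3 is sharp up to its logarithm.

### 3.3. Full-Support Error

**Corollary 1 (Convergence Rate).** *Fix $M\ge40$. There are $c,C>0$, depending only on $M$, such that on every standard grid with $N\ge2$,*
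$$c\left(\frac1k+N^{-1/4}\right)\le\sup_{F_0\in\mathcal F_M}\mathbb E\|\hat F-F_0\|\le C\left(\frac1k+\min\left\{\frac{k}{\sqrt N},\ \frac{(\ln N)^{3/4}}{N^{1/4}}\right\}\right).$$

Thus $k\asymp N^{1/4}$ gives a worst-case error of exact order $N^{-1/4}$, and no other number of knots gives a smaller order. Finer grids lose at most a logarithmic factor.

## 4. Restoring Cube-Root Accuracy

### 4.1. Direction and Source of the Error

**Proposition 1 (One-Sided Stability).** *Suppose that $x_i=i\Delta$ and $n_i=n$, and let $r=\max_i|y_i/n-F_0(x_i)|$.*

*(a) For all $i$, $\hat F(x_i)-F_0(x_i)\le2r$.*

*(b) If $S_0(x_k)>4r$, then $F_0(x_i)-\hat F(x_i)\le6r/S_0(x_k)$ for all $i$.*

By Hoeffding's inequality, $r$ is of order at most $\sqrt{\ln(2k)/n}$ in probability. On these grids, the constraint can therefore amplify the raw error substantially only by overstating survival, and only when the grid reaches the tail.

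### 4.2. A Linear Programming Estimator

On the standard grid with $N\ge2$, set $m=\lceil k(\ln N/N)^{1/3}\rceil$ and $\zeta=\sqrt{2\ln N/(mn)}$. Let $\bar p_{a,b}$ be the pooled proportion of failed units at knots $a,\dots,b$. Find $h\in[0,\infty)^k$ such that
$$h_a+h_b\le h_{a+b}\quad(a+b\le k),$$
$$1-e^{-h_i}\le\bar p_{i,i+m-1}+\zeta,\qquad 1-e^{-h_{i+m-1}}\ge\bar p_{i,i+m-1}-\zeta\quad(1\le i\le k-m+1).$$
The last two conditions bound single coordinates, so this is a linear program. Extend any solution to a continuous NBU cdf $\tilde F$ using the interpolation and tail of Chan et al. (2026, Section 5.4). If there is no solution, return any NBU cdf.

**Proposition 2 (Cube-Root Estimators).** *For $F_0\in\mathcal F_M$, both $\mathbb E\|\check F-F_0\|$ and $\mathbb E\|\tilde F-F_0\|$ are at most $C\{1/k+(\ln N/N)^{1/3}\}$, where $C$ depends only on $M$.*

The isotonic bound is standard and is included for comparison. The bound for $\tilde F$ shows that the slower rate comes from combining NBU with likelihood maximization. Requiring an NBU output does not by itself cause it.

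### 4.3. Offline Data Collection Design

These results suggest three guidelines for equidistant grids:

(a) With the NBU estimator, use about $N^{1/4}$ knots. More knots cannot improve the worst-case rate.

(b) If only the bulk matters, restrict the fit to knots where survival is bounded away from zero.

(c) If the whole support matters, use about $(N/\ln N)^{1/3}$ knots and the linear program.

## 5. Conclusion

Imposing a true NBU constraint changes the worst-case rate of maximum likelihood from a cube root to a fourth root. The resulting bias makes equipment appear more reliable than it is.

Some questions remain. For $k\gg N^{1/4}$, our bounds differ by a factor $(\ln N)^{3/4}$. Our lower bounds concern equidistant grids with equal allocation, and we have not shown that every offline design suffers the same loss. Finally, the constants in the lower bounds are not optimized, so the results do not indicate the sample size at which the bias becomes practically important.

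# Electronic Companion

## EC.1. Preliminaries

We write $A_i=A(x_i)$ for a function $A$, and abbreviate the true values by $H_i$, $F_i$, $S_i$. A *block* is a set of consecutive indices. Maxima of sums always include the empty sum. Constants $c,C$ are absolute unless stated otherwise.

Each $\ell_i$ is concave, with score
$$\ell_i'(v)=\frac{y_i}{1-e^{-v}}-n_i=\frac{n_ie^{-v}-(n_i-y_i)}{1-e^{-v}} .\tag{2}$$
If $A$ and $B$ are non-decreasing and have finite log-likelihood, then
$$\mathcal L(A)-\mathcal L(B)=\int_0^\infty\Bigg[\sum_{i:\,B_i\le v<A_i}\ell_i'(v)-\sum_{i:\,A_i\le v<B_i}\ell_i'(v)\Bigg]dv,\tag{3}$$
and both index sets are blocks. Every function to which we apply (3) has finite log-likelihood almost surely, because it equals $0$ or $\infty$ at a knot only if $H_0$, $\hat H$, or $\check H$ does.

We use two classical facts about isotonic regression (Robertson et al. 1988, Theorems 1.4.4 and 1.5.1). With $\bar p_{a,b}$ the pooled proportion at knots $a,\dots,b$,
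$$\check F_i=\max_{a\le i}\min_{b\ge i}\bar p_{a,b}=\min_{b\ge i}\max_{a\le i}\bar p_{a,b}.\tag{4}$$
Moreover, with $\operatorname{kl}$ the Bernoulli Kullback–Leibler divergence, every non-decreasing $G$ satisfies
$$D(G):=\sum_i n_i\operatorname{kl}(\check F_i,1-e^{-G_i})\le\mathcal L(\check H)-\mathcal L(G).\tag{5}$$

**Lemma EC.1 (Score Walks).** *Fix $v,d>0$ and a deterministic list of distinct indices, all with $H_i\le v-d$. The maximum $W$ of the partial sums of $\ell_i'(v)$ along the list satisfies $\mathbb P(W\ge t)\le e^{-dt}$, and hence $\mathbb EW\le1/d$. The same holds for $-\ell_i'(v)$ if all the indices have $H_i\ge v+d$.*

**Proof.** If $H_i=0$, the score is negative almost surely. Otherwise, concavity gives $d\,\ell_i'(v)\le\ell_i(v)-\ell_i(v-d)$. The exponential of the right side is a likelihood ratio. It has mean one under the parameter $v-d$ and is increasing in $y_i$, so it has mean at most one under $H_i$. Thus $\exp(d\sum\ell_i'(v))$ is a nonnegative supermartingale along the list, and Ville's inequality applies. The second claim follows in the same way from $-d\,\ell_i'(v)\le\ell_i(v)-\ell_i(v+d)$. ∎

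**Lemma EC.2 (From Knots to the Support).** *On the standard grid, let $F_0\in\mathcal F_M$ and let $F:[0,1]\to[0,1]$ be non-decreasing. Suppose that $F(x_i)\le F_0(x_{i+m-1})+\varepsilon$ and $F(x_{i+m-1})\ge F_0(x_i)-\varepsilon$ for $1\le i\le k-m+1$. Then $\|F-F_0\|\le\varepsilon+Mm/(k+1)$.*

**Proof.** Put $x_0=0$ and $x_{k+1}=1$, and let $x\in[x_{i-1},x_i]$. If $i\le k-m+1$, then $F(x)\le F_0(x_{i+m-1})+\varepsilon\le F_0(x)+Mm/(k+1)+\varepsilon$. Otherwise, $F_0(x)\ge1-Mm/(k+1)$, and the same bound is trivial. The other direction is symmetric. ∎

## EC.2. Proofs for Section 3.1

We show that $D(\hat H)$ is small, whereas $D(G)$ is large for every $G\in\mathcal H$ that is not biased at age one. In this section the knots are $x_i=i/q$ for an integer $q$, each has $n$ observations, and $\nu=nq$.

Call non-decreasing functions $U^-\le U^+$ a *safe band* if every non-decreasing function between them belongs to $\mathcal H$. Define:

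- $W^+(v)$, the largest partial sum of $\ell_i'(v)$ over $\{i:U_i^+\le v\}$, taken from right to left;
- $W^-(v)$, the largest partial sum of $-\ell_i'(v)$ over $\{i:U_i^->v\}$, taken from left to right.

**Lemma EC.3 (Safe Bands).** *For a safe band with $U^-\le H_0$, and $N\ge2$,*
$$\mathbb E D(\hat H)\le4+\int_0^{\ln N}\mathbb E\,[W^+(v)+W^-(v)]\,dv .$$

**Proof.** The function $G=\max\{U^-,\min\{\check H,U^+\}\}$ belongs to $\mathcal H$. Hence (5) gives $D(\hat H)\le\mathcal L(\check H)-\mathcal L(G)$. In (3), the two index sets are $\{U_i^+\le v<\check H_i\}$ and $\{\check H_i\le v<U_i^-\}$. The first is a final segment of $\{U_i^+\le v\}$, and the second is an initial segment of $\{U_i^->v\}$. Therefore $D(\hat H)\le\int_0^\infty(W^++W^-)\,dv$.

By (2) and $U^-\le H_0$, we have $\mathbb EW^\pm(v)\le N/(e^v-1)$. The integral of this bound over $v\ge\ln N$ is at most $2$. ∎

Both constructions begin in the same way. For $0<\eta\le0.01$,
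$$H_0(x)=\begin{cases}0,&x\le0.9,\\ 10(x-0.9),&0.9<x\le1,\\ 1,&1<x\le1.3,\end{cases}\qquad U^+(x)=\begin{cases}0,&x\le0.9,\\ x-2\eta,&0.9<x\le1.3.\end{cases}\tag{6}$$
Note that $H_0(x)\le x$ on $[0,1.3]$. The band excludes $H_0$ near $x=1$.

**Lemma EC.4 (Cost in the Bulk).** *Under (6), $\int_0^{1.2}\mathbb EW^+(v)\,dv\le C\{\ln(1/\eta)+\nu\eta^3+n\eta^2\}$.*

**Proof.** For $v<1.2$, the relevant knots satisfy $x_i\le\max\{0.9,v+2\eta\}$. If $v\le0.9-2\eta$, they all have $y_i=0$, so $W^+(v)=0$. If $0.9-2\eta<v\le1-3\eta$, then $v-H_i\ge9(1-v)-20\eta\ge1-v$. If $v\ge1+3\eta$, then $v-H_i\ge v-1$. By Lemma EC.1, the levels with $|v-1|\ge3\eta$ contribute at most $2\ln(1/\eta)$.

Now let $|v-1|<3\eta$. Knots with $x_i\le1-\eta$ have $H_i\le v-\eta$ and contribute at most $1/\eta$ to $\mathbb EW^+(v)$. The other relevant knots lie in $(1-\eta,1+5\eta)$. They carry $n'\le6\nu\eta+n$ observations and satisfy $|H_i-v|\le13\eta$. The score of each such observation has mean $O(\eta)$ and variance $O(1)$. By Doob's inequality, these knots contribute at most $C(n'\eta+\sqrt{n'})$. Integrating over this range of length $6\eta$ gives at most $C(1+n'\eta^2)$. ∎

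**Lemma EC.5 (Violations in the Tail).** *Suppose that $H_0$ is affine with slope one on an interval $[t,t+1.1]\subset[x_1,x_k]$, and that $s:=S_0(t)\le1/e$. Let $\sigma=m/q$ for an integer $m\ge1$, and suppose that $1\le\nu s\sigma^3\le5$. There is an absolute constant $c_1>0$ such that, with probability tending to one uniformly as $\sigma\to0$, every $G\in\mathcal H$ with $G(1)\ge1-\sigma$ satisfies $D(G)\ge c_1/\sigma$.*

**Proof.** Take $\sigma$ small. Consider a knot $x_l\in[t,t+1.1]$ and a level $v$ with $|v-H_l|\le2\sigma$. By (2), $\ell_l'(v)$ is a sum of $n$ independent uniformly bounded terms. Its mean is $O(ns\sigma)$ and its variance is of exact order $ns$. Since $mns=\nu s\sigma\asymp\sigma^{-2}$, a sum over $m$ such knots has mean $O(1/\sigma)$ and variance of exact order $\sigma^{-2}$.

Call $i$ a *candidate* if $x_i\in[t+0.03,t+0.07]$. Fix a candidate, put $v=H_i+\sigma$, and consider three events for a constant $A$:

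(i) $\sum_{l=i-m+1}^{i}\ell_l'(v)\ge(A+1)/\sigma$.

(ii) All left-to-right partial sums of $\ell_l'(v)$ over $x_i<x_l\le x_i+\sqrt\sigma$ are at least $-A/\sigma$.

(iii) All left-to-right partial sums of $\ell_l'(v)$ over $x_l>x_i+\sqrt\sigma$ are at least $-1/\sigma$.

For (ii), apply Kolmogorov's inequality to the first $2m$ knots, and Lemma EC.1 with $d=\sigma$ to the rest. This shows that (ii) has probability at least $1/2$ for a large absolute $A$. For this $A$, the Berry–Esseen theorem bounds the probability of (i) below by a positive absolute constant. Events (i) and (ii) are independent. By Lemma EC.1, (iii) fails with probability at most $\exp(1-\sigma^{-1/2})$.

When all three events hold, $\sum_{l=i-m+1}^b\ell_l'(v)\ge0$ for every $b\ge i$. Equivalently, $\bar p_{i-m+1,b}\ge1-e^{-v}$ for every $b\ge i$. Then (4) gives $\check H_i\ge H_i+\sigma$.

At $j=i+q$, use the mirror-image events, with level $H_j-\sigma$, the signs of the scores reversed, and left and right exchanged. They obey the same probability bounds and imply $\check H_j\le H_j-\sigma$.

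The events (i) and (ii) at $i$ and their mirror images at $j$ depend only on knots within $\sqrt\sigma$ of $x_i$ or $x_j$. All four therefore hold with probability at least an absolute $c_2>0$. These joint events are independent for candidates more than $2\sqrt\sigma$ apart. There are at least $0.03q$ candidates, so the number for which they hold has mean at least $0.03c_2q$ and variance $O(q^2\sqrt\sigma)$. The expected number for which (iii) or its mirror image fails is $o(q)$. By the Chebyshev and Markov inequalities, with probability tending to one, at least $c_2q/50$ candidates satisfy
$$\check H_i\ge H_i+\sigma\qquad\text{and}\qquad\check H_{i+q}\le H_{i+q}-\sigma .$$

Let $G\in\mathcal H$ have $G(1)\ge1-\sigma$. Then $G_{i+q}\ge G_i+1-\sigma$, while $H_{i+q}=H_i+1$. Hence either $G_i\le H_i+\sigma/2$ or $G_{i+q}\ge H_{i+q}-\sigma/2$. At one of the two knots, $e^{-G/2}$ and $e^{-\check H/2}$ thus differ by at least $c\sqrt s\,\sigma$. Since $\operatorname{kl}(p,p')\ge(\sqrt{1-p}-\sqrt{1-p'})^2$, summing over these disjoint pairs gives $D(G)\ge c\,qns\sigma^2\ge c/\sigma$. ∎

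**Proof of Theorem 1.** *Parameters.* Let $\kappa\in(0,1)$ be a constant chosen below, put $K=4/\kappa$, and take $N$ large. Let $q=\lfloor(k+1)/3\rfloor$. Multiply time by $(k+1)/q\in[3,4]$, so that the knots become $i/q$ and $N/4\le\nu\le N$. Since $q\ge N^{1/4}/\kappa$, some multiple $\sigma$ of $1/q$ lies in $[\kappa N^{-1/4}/2,\ \kappa N^{-1/4}]$. Put $L=\ln(\nu\sigma^3)\ge2$ and $\eta=N^{-1/4}$.

*The distribution.* Let $\lambda(x)=L+x-1.4$. Define $H_0$ by (6) on $[0,1.3]$, and set $H_0=\lambda$ on $[1.4,2.5]$. Let $S_0$ be linear on $[1.3,1.4]$ and on $[2.5,2.6]$, with $S_0(2.6)=0$. The density is at most $10$, and so is at most $40$ in the original units.

On $[1.3,1.4]$, the function $H_0$ is convex and is at most $\lambda$ at both endpoints, so $H_0\le\lambda$. On $[2.5,2.6)$, the failure rate exceeds one, so $H_0\ge\lambda$.

*The band.* Continue (6) by
$$U^+(x)=\begin{cases}\lambda(x)+\eta,&1.3<x\le1.7,\\ \infty,&x>1.7,\end{cases}\qquad U^-(x)=\begin{cases}0,&x\le1.8,\\ \lambda(x)-\eta,&1.8<x<2.6,\\ \infty,&x\ge2.6.\end{cases}$$
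Let $G$ be non-decreasing and lie in the band, and let $a\le b$. The inequality $G(a)+G(b)\le G(a+b)$ is immediate if $a\le0.9$ or $a+b\ge2.6$. Otherwise, $a<1.3$, $b<1.7$, and $a+b>1.8$. Then
$$G(a)+G(b)\le(a-2\eta)+(\lambda(b)+\eta)=\lambda(a+b)-\eta\le G(a+b).$$
Thus the band is safe. The argument also applies with $\eta=0$, and that band contains $H_0$. Hence $F_0$ is NBU.

*The comparison.* We apply Lemma EC.1 to $W^-(v)$ for $v>0$ and to $W^+(v)$ for $v\ge1.2$. Every knot involved has $H_i$ on the required side of $v$, at distance at least $\eta$. If $v\notin[L-0.1,L+1.3]$, the distance is at least $0.2$. Together with Lemmas EC.3 and EC.4, this yields
$$\mathbb ED(\hat H)\le C\left(\frac1\eta+\ln N+\nu\eta^3+n\eta^2\right)\le C_1N^{1/4},$$
where $C_1$ is absolute and we used $n\le N^{3/4}$.

Choose $\kappa\le c_1\delta/(2C_1)$. By Markov's inequality, $D(\hat H)<c_1/\sigma$ with probability at least $1-\delta/2$. For large $N$, the event in Lemma EC.5, with $t=1.4$, also has probability at least $1-\delta/2$. On their intersection $\hat H(1)<1-\sigma$, and so
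$$F_0(1)-\hat F(1)\ge\frac\sigma e\ge\frac{\kappa}{2e}N^{-1/4}.$$
In the original units, this knot is $x^*=q/(k+1)$. ∎

**Proof of Theorem 2.** The distribution satisfies (6). Its failure rate is at least one beyond $1.3$, and $H_0(x)\ge x$ for $x\ge1.4$. For $x\ge1.3$, we have $H_0(x)=x-0.6+3R(x)$, where $R(x)$ is the length of $[0,x]\cap\bigcup_{j\ge0}[0.1+1.2j,\,0.2+1.2j]$. Periodicity gives $R(a+b)-R(a)\ge R(b)-0.1$. Hence
$$H_0(a+b)\ge H_0(a)+H_0(b)+0.3\qquad(a,b\ge1.3).\tag{7}$$

Continue (6) by $U^+(x)=\max\{x-2\eta,H_0(x)+\eta\}$ for $x>1.3$. Let $U^-=0$ on $[0,1.8]$ and $U^-=H_0-\eta$ thereafter. To prove safety, it suffices to check that $U^+(a)+U^+(b)\le H_0(a+b)-\eta$ for $a,b>0.9$. There are three cases.

- If both terms have the form $x-2\eta$, use $H_0(a+b)\ge a+b$.
- If exactly one does, use the lower bound of one on the failure rate beyond $1.3$.
- If neither does, use (7).

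Taking $\eta=0$ shows that $F_0$ is NBU.

Now let $\eta=N^{-1/4}\sqrt{\ln N}$, and note that $N/(2\ln N)\le\nu\le N/\ln N$. Lemma EC.1 applies with $d=\eta$ to $W^-(v)$ for $v>0$ and to $W^+(v)$ for $v\ge1.2$. Lemmas EC.3 and EC.4 then give
$$\mathbb ED(\hat H)\le C\left(\frac{\ln N}\eta+\nu\eta^3+n\eta^2\right)=O\left(N^{1/4}\sqrt{\ln N}\right).$$

Choose a multiple $\sigma$ of $1/q$ between $3N^{-1/4}/\ln N$ and $4N^{-1/4}/\ln N$. The intervals of unit failure rate start at $t_j=1.4+1.2j$, and $H_0(t_j)=1.4+1.5j$. Since $e^{1.5}<5$ and $\nu\sigma^3\to\infty$, some $j$ satisfies $1\le\nu S_0(t_j)\sigma^3\le5$. This interval lies within the grid for large $N$, because $t_j\le\ln(\nu\sigma^3)\le\frac14\ln N$.

As $\mathbb ED(\hat H)=o(1/\sigma)$, Markov's inequality and Lemma EC.5 show that $\hat H(1)<1-\sigma$ with probability tending to one. On this event, $F_0(1)-\hat F(1)\ge\sigma/e\ge N^{-1/4}/\ln N$. ∎

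## EC.3. Proofs for Sections 3.2 and 3.3

**Proof of Theorem 3.** Put $\Lambda=\ln(5N^3/\delta)>1$ and $\gamma=Ne^{-\Lambda}=\delta/(5N^2)$. There are at most $N^2$ blocks, so it suffices to prove the bound for one block $I=\{i,\dots,j\}$ with failure probability at most $5\gamma$. Let $n_I=\sum_{l\in I}n_l$ and $\varepsilon=12\Lambda n_I^{-1/3}$. We may assume that $\varepsilon\le1$. Set $\rho=\varepsilon/(4\Lambda)$ and $\eta=\varepsilon/2=2\rho\Lambda$.

*Step 1: Noise.* Let $\mathcal E$ be the event that $y_l=0$ whenever $H_l\le e^{-\Lambda}$, and $y_l=n_l$ whenever $H_l>\Lambda$. It has probability at least $1-\gamma$. Define:

- $V^+(w)$, for $w>0$, as the largest sum of $\ell_l'(w)$ over a block on which $(1+\rho)H_l\le w$;
- $V^-(w)$, for $0<w<\Lambda-\eta/2$, as the largest sum of $-\ell_l'(w)$ over a block on which $H_l\ge w+\eta/2$.

Let $\Gamma^\pm$ be the integrals of $V^\pm$ over these ranges.

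Put $d^+(w)=\rho w/2$ and $d^-(w)=\eta/2$. Lemma EC.1 and a union bound over the starting index give $\mathbb P(d^\pm V^\pm\ge t)\le ke^{-t}$. Therefore $\mathbb E\exp(d^\pm V^\pm/2)\le2\sqrt k$. For a range $J$ with $Q=\int_J dw/d^\pm(w)$, Jensen's inequality gives
$$\mathbb E\exp\left(\frac1{2Q}\int_JV^\pm\right)\le2\sqrt k .$$
Thus $\int_JV^\pm\le2Q\ln(2\sqrt k/\gamma)\le4Q\Lambda$ with probability at least $1-\gamma$.

For $V^+$ on $(e^{-\Lambda},\Lambda)$, we have $Q\le4\Lambda/\rho$. For $V^-$ on its whole range, we have $Q\le1/\rho$. On $\mathcal E$, the function $V^+$ vanishes below $e^{-\Lambda}$. By (2), its integral above $\Lambda$ is at most $2\gamma\le1$. With probability at least $1-3\gamma$, therefore, $\mathcal E$ holds and
$$\Gamma^++\Gamma^-\le21\Lambda^2/\rho=84\Lambda^3/\varepsilon.\tag{8}$$

*Step 2: Signal.* Consider the two pairs
$$(p,p')=(F_j+\varepsilon,\ F_j+\varepsilon/2)\qquad\text{and}\qquad(p,p')=(F_i-\varepsilon,\ F_i-\varepsilon/2).$$
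Discard a pair if $p\notin[0,1]$, since the corresponding bound is then trivial. For each remaining pair, put $v=-\ln(1-p)$, $v'=-\ln(1-p')$, and $Z=\sum_{l\in I}[\ell_l(v')-\ell_l(v)]$.

The value $p'$ lies between $p$ and every $F_l$ with $l\in I$. By monotonicity of the likelihood ratio,
$$\mathbb Ee^{-Z/2}\le\left(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\right)^{n_I}\le e^{-n_I\varepsilon^2/8}.$$
Hence, except with probability $e^{-n_I\varepsilon^2/16}\le\gamma$ for each pair,
$$Z>n_I\varepsilon^2/8=216\Lambda^3/\varepsilon.\tag{9}$$
We work on the event where $\mathcal E$, (8), and (9) hold. There $Z>2(\Gamma^++\Gamma^-)$ for each pair.

*Step 3: Overestimation of the cdf.* The minimum of two superadditive functions is superadditive, so $B=\min\{\hat H,(1+\rho)H_0\}$ belongs to $\mathcal H$. At each knot of the block $J_w=\{l:B_l\le w<\hat H_l\}$, we have $(1+\rho)H_l\le w$. By (3),
$$\mathcal L(\hat H)-\mathcal L(B)\le\Gamma^+.\tag{10}$$

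Suppose that $\hat F_i\ge F_j+\varepsilon$, and use the first pair. For $l\in I$, we have $1-e^{-(1+\rho)H_l}\le F_l+\rho\le p'$. Thus $J_w\supseteq I$ for $v'\le w<v$. Since $J_w\setminus I$ consists of at most two blocks, (3) gives $\mathcal L(\hat H)-\mathcal L(B)\le-Z+2\Gamma^+<0$. This contradicts optimality.

*Step 4: Underestimation of the cdf.* Suppose that $\hat F_j\le F_i-\varepsilon$, and use the second pair. The function $R=(H_0-\eta)_+$ belongs to $\mathcal H$. So does
$$G(x)=\sup_{0\le a\le x}\{B(a)+R(x-a)\},$$
because decompositions of $x$ and $x'$ add to a decomposition of $x+x'$. We have $\max\{B,R\}\le G\le(1+\rho)H_0$.

If $G(x)>B(x)$, the supremum can be restricted to terms with $R(x-a)>0$. Superadditivity of $H_0$ then gives $G(x)\le(1+\rho)H_0(x)-\eta$. In particular,
$$G_l>B_l\ \text{ and }\ H_l\le\Lambda\quad\Longrightarrow\quad G_l\le H_l-\eta/2 .$$

Let $J'_w=\{l:B_l\le w<G_l\}$. If $w<\Lambda-\eta/2$, every $l\in J'_w$ has $H_l\ge w+\eta/2$. If $w\ge\Lambda-\eta/2$, every $l\in J'_w$ has $H_l>\Lambda$, and so $\ell_l'(w)\ge0$ on $\mathcal E$.

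For $l\in I$, we have $B_l\le v$ and $H_l\ge v'+\eta$. The latter gives $G_l\ge R_l\ge v'$. Thus $J'_w\supseteq I$ for $v\le w<v'$, and (3) yields $\mathcal L(G)-\mathcal L(B)\ge Z-2\Gamma^-$. Combining this with (10) gives $\mathcal L(G)-\mathcal L(\hat H)\ge Z-2\Gamma^--\Gamma^+>0$, again a contradiction. ∎

**Proof of Corollary 1.** Integrating (1) over $\delta$ and applying Lemma EC.2 with $m=1$ bounds the risk by $C(k/\sqrt N+1/k)$. Next, apply Theorem 3 with $\delta=1/N$, and Lemma EC.2 with $m=\lceil k(\Lambda^3/N)^{1/4}\rceil$, where $\Lambda=\ln(5N^4)$. This bounds the risk by $C\{1/k+(\ln N)^{3/4}N^{-1/4}\}$. The bound is trivial if $m>k$.

For the lower bound, note that every continuous distribution on $[1/2,1]$ is NBU. Compare the uniform distribution on this interval with the one that moves its mass in $[x_k,1]$ uniformly onto the first half of that cell. Both belong to $\mathcal F_4$. They agree at every knot and are at distance $1/(k+1)$, so the worst-case risk is at least $1/(2k+2)$.

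Take $K$ and $N_0$ from Theorem 1 with $\delta=1/2$. The bound just proved suffices when $k<KN^{1/4}$ or $N<N_0$. Otherwise, Theorem 1 supplies the term $N^{-1/4}$. ∎

## EC.4. Proofs for Section 4

**Proof of Proposition 1.** Index the lattice by $0,\dots,k$, with both cumulative hazards equal to zero at index $0$. Every nonnegative superadditive vector $h$ with $h_0=0$ extends to a member of $\mathcal H$: use $h_{\lfloor x/\Delta\rfloor}$ for $x<(k+1)\Delta$ and $\infty$ thereafter. Hence $\hat H$ is optimal among these vectors. Write $\bar p_a=y_a/n$ and $E_a=\hat F_a-F_a$.

(a) Let $j$ maximize $E_j$, and assume that $E:=E_j>0$. If $\hat H_j=\infty$, then $\bar p_j=1$ and $E\le r$. Otherwise, define
$$A=\{a\in\{1,\dots,j\}:\hat H_a+\hat H_{j-a}=\hat H_j\}.$$
Suppose that $a,b\ge1$, $a+b\in A$, and $\hat H_{a+b}=\hat H_a+\hat H_b$. Then
$$\hat H_j=\hat H_a+\hat H_b+\hat H_{j-a-b}\le\hat H_a+\hat H_{j-a}\le\hat H_j ,$$
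so $a\in A$, and likewise $b\in A$. Also $\hat F_{a+b}\le\hat F_a+\hat F_b$. It follows that subtracting $\theta\hat F_a$ from $\hat H_a$ for every $a\in A$ preserves feasibility for small $\theta>0$.

By optimality and (2), $\sum_{a\in A}(\bar p_a-\hat F_a)\ge0$. Terms with $\hat F_a=0$ may be included because they have $\bar p_a=0$. Hence $\sum_{a\in A}E_a\le|A|r$.

Now let $a\in A\setminus\{j\}$ and $b=j-a$, which also lies in $A\setminus\{j\}$. Since $S_j\le S_aS_b$ and $\hat S_j=\hat S_a\hat S_b$,
$$E\le S_aS_b-\hat S_a\hat S_b=S_bE_a+\hat S_aE_b .$$
As $\hat S_aE_b\le E$ and $S_b\ge S_j>0$, we obtain $E_a\ge0$. By symmetry, $E_b\ge0$. The display therefore gives $E_a+E_b\ge E$. Summing over $a$ and adding the term $E_j$ yields $\sum_{a\in A}E_a\ge|A|E/2$. Thus $E\le2r$.

(b) By (a), $\hat S_a\ge S_k-2r>S_k/2$ for all $a$. Fix $i$, and take the largest $b\in\{0,\dots,k-i\}$ with $\hat H_{i+b}=\hat H_i+\hat H_b$. No constraint with $i+b$ as a summand is tight. Indeed, equality with another summand $b'\ge1$ would imply
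$$\hat H_{i+b+b'}=\hat H_i+\hat H_b+\hat H_{b'}\le\hat H_i+\hat H_{b+b'}\le\hat H_{i+b+b'},$$
contradicting the choice of $b$.

We may therefore increase $\hat H_{i+b}$ slightly while fixing all other coordinates. Optimality gives $\hat F_{i+b}\ge\bar p_{i+b}$. Using (a) once more,
$$\hat S_i\hat S_b=\hat S_{i+b}\le S_iS_b+r\le S_i\hat S_b+3r .$$
Hence $F_i-\hat F_i\le3r/\hat S_b\le6r/S_k$. ∎

**Proof of Proposition 2.** By Hoeffding's inequality, with probability at least $1-2/N^2$, every block of at least $m$ knots satisfies $F_a-\zeta\le\bar p_{a,b}\le F_b+\zeta$. On this event, (4) shows that $\check F$ meets the hypotheses of Lemma EC.2 with $\varepsilon=\zeta$.

On the same event, the linear program is feasible: take $h_i=\min\{H_i,\theta i\}$ for a sufficiently large $\theta$. Every feasible solution meets the hypotheses of Lemma EC.2 with $\varepsilon=2\zeta$. Finally, $\zeta\le\sqrt2(\ln N/N)^{1/3}$ and $m/(k+1)\le1/k+(\ln N/N)^{1/3}$. The complementary event contributes at most $2/N^2$ to either risk. ∎
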